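# Top Arm Identification with Batch Arm Pulls: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Jun, Jamieson, Nowak, and Zhu, which bounds the number of batches that BatchRacing needs to find the top $k$ arms. Their proof reduces to a worst-case order of elimination, splits the run into two phases, and bounds how far each arm overshoots its sample requirement. We replace these three steps by one inequality that holds in every round and is summed over the run. The algorithm and assumptions are unchanged, and the bound is slightly smaller. The same probabilistic tools also give a short proof of their fixed budget guarantee for BatchSAR.

## 1 Introduction

A stochastic multi-armed bandit has $n$ arms. Successive pulls of arm $i$ return i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Fix $1\le k<n$ and label the arms so that
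$$\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_n .$$
We call arms $1,\dots,k$ *good* and the others *bad*. The learner must find the good arms. In the $(b,r)$-batch setting of Jun et al. [1], where $1\le r\le b$, each round is a batch of at most $b$ pulls, of which at most $r$ go to any one arm.

The main theorem of [1] bounds the number of rounds of the fixed confidence algorithm BatchRacing. The difficulty is that a batch can be wasted in two ways. It may keep pulling an arm that already has enough samples, or too few arms may be left to fill it.

Our proof shares each batch equally among the surviving arms, regardless of how the pulls were actually assigned. A round is paid for by the shares of the arms that survive it, with a deficit of at most the *fraction* of arms it removes. These fractions add up to at most $\log n$. The order in which arms leave plays no role.

Section 3 states the main theorem, and Appendices A and B complete its proof. Section 4 and Appendix C treat the fixed budget guarantee, on which the main theorem does not depend. The only outside results we use are Hoeffding's lemma and Ville's inequality, both stated in Appendix A.

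## 2 Related Work

The algorithms and the guarantees are due to Jun et al. [1], and we know of no other proof of their batch complexity bound. Their argument asserts that the worst run removes arms as late as possible and in decreasing order of their gaps. It then counts pulls before and after the round at which batches may stop being full, with an overshoot term for each arm. We need none of these steps, and we also dispense with their lemma on empirical order statistics. We prove two facts that they use without proof: that pull counts stay balanced, and the inversion of the confidence radius.

Among later works, Grover et al. [2] extend BatchRacing to delayed feedback and refer to [1] for the batch analysis. Zhong et al. [3] analyze racing for cascading bandits, again along a worst-case order of elimination. Thananjeyan et al. [4] use the sample thresholds of [1] for a different parallel algorithm.

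Our probabilistic steps are standard. Lemma 2 is the usual argument for racing [5, 6, 7]. Lemma 1 is classical geometric peeling [8]. It needs one family of events, where [1], following Jamieson et al. [9], uses two. Inversions like the one in Lemma 3 appear in [1, 9].

The counting borrows two ideas from scheduling. The running sum of equal shares is the virtual time of fair queueing [10], and Qiao and Wu [11] use the same sum in a regret analysis of batched elimination. Charging full rounds to the total work and other rounds to the last job is Graham's argument [12]. Our contribution is to combine these ideas in inequality (9), with one telescoping sum controlling both the wasted pulls and the rounding of the shares.

BatchSAR extends the SAR algorithm of Bubeck et al. [13]. Gabillon et al. [14] analyze the two settings together, and Chen et al. [15] justify SAR-type decisions through the size of the largest empirical gap. Appendix C is in the spirit of both.

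## 3 The Fixed Confidence Setting

Fix $\delta\in(0,1)$ and let $\omega=\sqrt{\delta/(6n)}$. Write $\hat\mu_{i,\tau}$ for the average of the first $\tau$ rewards of arm $i$. With $\log$ the natural logarithm, the confidence radius of [1] is
$$D(\tau)=\sqrt{\frac{4\log(\log_2(2\tau)/\omega)}{\tau}},\qquad D(0)=\infty .$$
This radius has room to spare, which will absorb all rounding errors.

**Lemma 1.** *With probability at least $1-\delta$,*
$$|\hat\mu_{i,\tau}-\mu_i|\le\tfrac34D(\tau)\qquad\text{for all arms } i \text{ and all }\tau\ge1. \tag{1}$$

Let $T_i(t)$, the *count* of arm $i$, be its number of pulls in the first $t$ rounds. Its confidence interval $[L_i,U_i]$ in round $t$ has center $\hat\mu_{i,T_i(t)}$ and radius $D(T_i(t))$. For an unpulled arm the interval is the whole line. We recall the procedures of [1].

> **Algorithm 1: RoundRobin on a set $S$**
>
> Assign $\min\{b,r|S|\}$ pulls one at a time. An arm of $S$ is eligible while it has fewer than $r$ pulls in this batch. Each pull goes to an eligible arm of smallest count, including the pulls already assigned. Ties are broken arbitrarily.

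> **Algorithm 2: BatchRacing**
>
> Start with the surviving set $S_1=\{1,\dots,n\}$. In round $t=1,2,\dots$:
> 1. Let $S=S_t$, and let $k'$ be $k$ minus the number of arms accepted so far.
> 2. Pull a RoundRobin batch on $S$ and update the intervals.
> 3. *(Test)* Accept each $i\in S$ with $L_i>U_j$ for at least $|S|-k'$ arms $j\in S$. Reject each $i\in S$ with $U_i<L_j$ for at least $k'$ arms $j\in S$. The undecided arms form $S_{t+1}$.
> 4. If $k$ arms have been accepted, stop and output them.

RoundRobin keeps the survivors *balanced*, meaning that their counts differ by at most one. Indeed, suppose a batch starts balanced and ends with arm $i$ at least two pulls ahead of arm $j$. Then $j$ received fewer pulls in the batch than $i$, so it was eligible throughout. It would have been preferred to $i$ at the last pull of $i$, a contradiction.

The gap of arm $i$ is $\Delta_i=\mu_i-\mu_{k+1}$ if $i$ is good and $\Delta_i=\mu_k-\mu_i$ if $i$ is bad. Let $\sigma$ sort the gaps, so that $\Delta_{\sigma(1)}\le\dots\le\Delta_{\sigma(n)}$. The sample thresholds of [1] are
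$$\bar T_i=1+\Big\lfloor 64\Delta_i^{-2}\log\big((2/\omega)\log_2(192\Delta_i^{-2}/\omega)\big)\Big\rfloor .$$
The largest is $\bar T_{\sigma(1)}$. Since $\Delta_i\le1$, each satisfies
$$\bar T_i\ge64\log(2/\omega)=32\log(24n/\delta)\ge32(1+\log n). \tag{2}$$

The next lemma describes the test for arbitrary intervals.

**Lemma 2.** *Suppose that $S$ contains exactly $k'$ good arms and that, for some $w\in[0,\infty]$,*
$$\mu_j-w\le L_j\le\mu_j\le U_j\le\mu_j+w\qquad\text{for all }j\in S .$$
*Then the test accepts only good arms and rejects only bad arms. Every undecided arm $i$ has $\Delta_i\le2w$.*

*Proof.* If $L_i>U_j$, then $\mu_i>\mu_j$. In the order of the means, a bad arm lies strictly above at most $|S|-k'-1$ arms of $S$, and a good arm lies strictly below at most $k'-1$. Hence no decision is wrong.

The mean of arm $i$ is at distance at least $\Delta_i$ from every mean of the other class. Suppose $\Delta_i>2w$. If $i$ is good, its interval lies strictly above those of all $|S|-k'$ bad arms. If $i$ is bad, its interval lies strictly below those of all $k'$ good arms. In both cases $i$ is decided. ∎

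Let $r'=\min\{r,\lfloor b/2\rfloor\}$ if $b\ge2$, and let $r'=1$ if $b=1$. Define
$$W=\frac1{r'}\,\bar T_{\sigma(1)}+\frac1b\sum_{j=\lfloor b/r'\rfloor+1}^{n}\bar T_{\sigma(j)},$$
where an empty sum is zero.

**Theorem 1.** *For all $1\le r\le b$, with probability at least $1-\delta$, BatchRacing returns $\{1,\dots,k\}$ and the number of batches it uses is at most*
$$\tfrac45W+\log n+1. \tag{3}$$

This implies both parts of Theorem 1 of [1]. For $b\ge2$, the bound there is $W+\log n+n/b+1/r'+2$, which exceeds (3). For $b=r=1$, the bound there is $\sum_i\bar T_i=W$, and (3) is at most $W$ by (2). The asymptotic forms follow from
$$\bar T_i=O\Big(\Delta_i^{-2}\log\big(n\log(e\Delta_i^{-2})/\delta\big)\Big),$$
where the factor $e$ only keeps the expression meaningful for gaps near one.

## 4 The Fixed Budget Setting

Now the learner has $B$ batches. The parameters of BatchSAR are $\tilde n=\max\{\lceil b/r\rceil,2\}$, $\tilde r=\min\{r,\lceil b/2\rceil\}$, and
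$$C=b+\tilde n\tilde r+n+\sum_{j=\tilde n+1}^n\Big\lceil\frac bj\Big\rceil,\qquad Z=\frac{\tilde n}2+\sum_{j=\tilde n+1}^n\frac1j,\qquad Q=\frac{bB-C}{Z}.$$
Its schedule presupposes $\tilde n\le n$ and $Q>0$. We index its stages by the number of survivors. As before, $k'$ is the number of arms still to be accepted.

> **Algorithm 3: BatchSAR**
>
> For $j=n,n-1,\dots,\tilde n+1$:
> 1. While some survivor has fewer than $Q/j$ pulls, pull a RoundRobin batch on the survivors.
> 2. Let $y_1\ge\dots\ge y_j$ be their empirical means. Accept the empirically best arm if $y_1-y_{k'+1}$ exceeds $y_{k'}-y_j$, and reject the empirically worst arm if it is smaller. In a tie, do either.
> 3. If now $k'=0$, stop. If exactly $k'$ arms survive, accept them and stop.
>
> In the final stage, pull RoundRobin batches while some survivor has fewer than $Q/2$ pulls, then accept the $k'$ empirically best survivors. The output is the set of accepted arms.

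Let $J=\{2\}\cup\{\tilde n+1,\dots,n\}$ and $H=\max_{j\in J}j\Delta_{\sigma(j)}^{-2}$. In this notation, Theorem 2 of [1] reads as follows.

**Theorem 2.** *BatchSAR uses at most $B$ batches, and its output differs from $\{1,\dots,k\}$ with probability at most*
$$2n^2\exp\Big(-\frac{bB-C}{8ZH}\Big).$$

The proof shows that, with the stated probability, each decision in step 2 is also made by the racing test for suitable intervals. Lemma 2 then replaces the case analysis of [1].

## 5 Future Work

The averaging argument relies on balanced counts. It would be interesting to find a substitute for algorithms that sample the surviving arms unevenly. The argument also leaves open the smallest additive term that can replace $\log n$ in (3).

# Supplementary Material

## A Proof of Lemma 1

Hoeffding's lemma [16] states that $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Ville's inequality [17] states that a nonnegative supermartingale started at $1$ ever reaches a level $a>0$ with probability at most $1/a$. Together they give, for each arm $i$ and all $M,\epsilon>0$,
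$$\mathbb P\big(\exists\tau\ge1:\ \tau|\hat\mu_{i,\tau}-\mu_i|\ge\epsilon\max\{\tau,M\}\big)\le2e^{-2M\epsilon^2}. \tag{4}$$
Indeed, the two processes $\exp(\pm4\epsilon\tau(\hat\mu_{i,\tau}-\mu_i)-2\epsilon^2\tau)$ are supermartingales started at $1$, and on the event in (4) one of them reaches $e^{2M\epsilon^2}$.

*Proof of Lemma 1.* For every arm and every integer $q\ge1$, apply (4) with $M=2^q$ and $\epsilon^2=2^{-q}\log(q/\omega)$. The failure probabilities add up to at most $2n\omega^2\sum_q q^{-2}<\delta$. If none of these events occurs, then for $2^{q-1}\le\tau<2^q$,
$$\tau|\hat\mu_{i,\tau}-\mu_i|<\sqrt{2^q\log(q/\omega)}\le\sqrt{2\tau\log(\log_2(2\tau)/\omega)}\le\tfrac34\tau D(\tau).\qquad∎$$

## B Proof of Theorem 1

We first express Lemma 2 in terms of counts.

**Lemma 3.** *On the event (1), every decision of BatchRacing is correct, and in each round $t$ every arm $i\in S_{t+1}$ satisfies*
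$$\min_{j\in S_t}T_j(t)\le\tfrac{49}{64}\bar T_i .$$

*Proof.* Suppose inductively that all decisions before round $t$ are correct, so that $S_t$ contains exactly $k'$ good arms. Among the counts $T_j(t)$ with $j\in S_t$, let $\tau$ be one that maximizes $D$. By (1), Lemma 2 applies with $w=\frac74D(\tau)$. So the decisions of round $t$ are correct, and $\Delta_i\le\frac72D(\tau)$ for each $i\in S_{t+1}$.

If $\tau=0$ we are done. Otherwise, with $c=49\Delta_i^{-2}$, the last inequality reads
$$\tau\le c\log\big(\log_2(2\tau)/\omega\big). \tag{5}$$
The crude bounds $\log y\le y/2$ and $\log_2(2\tau)\le2\sqrt{2\tau}$ turn (5) into $\sqrt{2\tau}\le2c/\omega$. Hence $\log_2(2\tau)\le2\log_2(2c/\omega)$. Substituting this into (5) gives
$$\tau\le c\log\big((2/\omega)\log_2(2c/\omega)\big)\le\tfrac{49}{64}\bar T_i.\qquad∎$$

*Proof of Theorem 1.* By Lemma 1 it suffices to work on the event (1).

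**Correctness.** By Lemma 3, the output is $\{1,\dots,k\}$ if the algorithm stops, and some good arm survives as long as it has not stopped.

**Batch Complexity.** Suppose the algorithm has not stopped after $N\ge1$ rounds, so that $S_{N+1}\ne\emptyset$. It suffices to show that $N\le\frac45W+\log n$. For $t\le N$, let
$$v_t=\min\Big\{r,\frac b{|S_t|}\Big\},\qquad p_t=1-\frac{|S_{t+1}|}{|S_t|}.$$
Thus $v_t$ is an arm's equal share of batch $t$, and $p_t$ is the fraction of arms removed in round $t$. Since $1-x\le\log(1/x)$,
$$\sum_{t\le N}p_t\le\sum_{t\le N}\log\frac{|S_t|}{|S_{t+1}|}\le\log n. \tag{6}$$

Consider the average count of the survivors. The pulls of round $t$ raise it by exactly $v_t$. The removals lower it by at most $p_t$, because by balance each removed count exceeds the average of the retained counts by at most one. Also by balance, the average exceeds the minimum by at most one. So for $t\le N$ and $i\in S_{t+1}$, we obtain from (6), Lemma 3, and (2) that
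$$v_1+\dots+v_t\le\min_{j\in S_t}T_j(t)+1+\log n\le\Big(\frac{49}{64}+\frac1{32}\Big)\bar T_i\le\frac45\bar T_i. \tag{7}$$
The surviving sets are nested, so every arm $i$ satisfies
$$\sum_{t\le N:\ i\in S_{t+1}}v_t\le\frac45\bar T_i. \tag{8}$$

Let $F=\{\sigma(j):j>\lfloor b/r'\rfloor\}$. In every round $t\le N$,
$$1-p_t\le\frac{v_t}{r'}+\frac{v_t}{b}\,|S_{t+1}\cap F|. \tag{9}$$
Indeed, if $v_t=r$, the first term on the right is at least one. Otherwise $1-p_t=v_t|S_{t+1}|/b$, and $|S_{t+1}|\le b/r'+|S_{t+1}\cap F|$.

Summing (9) and using (6) gives
$$N-\log n\le\frac1{r'}\sum_{t\le N}v_t+\frac1b\sum_{i\in F}\ \sum_{t\le N:\ i\in S_{t+1}}v_t .$$
By (8) for any arm of $S_{N+1}$, the first sum is at most $\frac45\bar T_{\sigma(1)}$. By (8) again, each inner sum is at most $\frac45\bar T_i$. The right side is therefore at most $\frac45W$. ∎

## C Proof of Theorem 2

For every arm and every $j\in J$, apply (4) with $M=Q/j$ and $\epsilon=\Delta_{\sigma(j)}/4$. Except with probability at most $2n^2e^{-Q/(8H)}$, which is the claimed bound,
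$$|\hat\mu_{i,\tau}-\mu_i|<\Delta_{\sigma(j)}/4\qquad\text{for all arms } i,\text{ all } j\in J,\text{ and all }\tau\ge Q/j. \tag{10}$$

**Correctness.** Assume (10), and consider a stage $j>\tilde n$ before which all decisions were correct. Exactly $k'$ survivors are good, and $1\le k'<j$ since the algorithm has not stopped. Let $\eta<\Delta_{\sigma(j)}/4$ be the largest error among the survivors' empirical means.

Run the racing test with intervals of radius $\eta$ around those means. Lemma 2 applies with $w=2\eta$. One of the $j$ survivors has gap at least $\Delta_{\sigma(j)}>2w$, so the test decides some arm.

The test accepts an arm of empirical mean $y$ exactly when $y-y_{k'+1}>2\eta$, and rejects it exactly when $y_{k'}-y>2\eta$. Hence the larger of $y_1-y_{k'+1}$ and $y_{k'}-y_j$ exceeds $2\eta$. The decision of BatchSAR is thus one that the test also makes, and it is correct by Lemma 2.

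An early stop after correct decisions returns the good arms. In the final stage every error is below $\Delta_{\sigma(2)}/4=(\mu_k-\mu_{k+1})/4$, so the good survivors rank above the bad ones.

**Budget.** This part does not use (10). Since $\tilde nr\ge\tilde n\tilde r\ge b$, every batch has exactly $b$ pulls. A batch in or before stage $j>\tilde n$ starts with at least $j$ survivors, one of which has fewer than $Q/j$ pulls. By balance, all of them start with at most $\lceil Q/j\rceil$ pulls and end with at most $\lceil Q/j\rceil+\lceil b/j\rceil$. This bounds the count of the arm removed in stage $j$. In the same way, each of the last $\tilde n$ arms has at most $\lceil Q/2\rceil+\tilde r$ pulls.

These bounds do not decrease from one stage to the next, so they also cover the arms left at an early stop. The total number of pulls is at most
$$\sum_{j=\tilde n+1}^n\Big(\frac Qj+1+\Big\lceil\frac bj\Big\rceil\Big)+\tilde n\Big(\frac Q2+1+\tilde r\Big)\le QZ+C=bB.\qquad∎$$
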